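\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,mdframed}
\usepackage[round]{natbib}
\mdfdefinestyle{shade}{linecolor=white,backgroundcolor=black!4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Equivariant Diffeomorphisms from Straight Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant normalizing flows model a symmetric density by deforming a simpler one through a map that commutes with the symmetry. Bose, Brubaker and Kobyzev proved that such a map exists for every compact group acting on a closed connected manifold. However, their argument starts from the solution of a linear differential equation, which it imports from de Rham cohomology. In this paper, we give a one-page proof that needs no such input. We join two independent samples by a straight segment in a chart, average over the group, and follow the mean velocity. The verification is the fundamental theorem of calculus followed by one linear substitution. It uses no cohomology, exterior calculus, elliptic theory or Riemannian metric. We recover the full theorem with an explicit velocity field, and the same proof covers non-orientable manifolds and actions that reverse orientation.
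\end{abstract}

\section{Introduction}

A normalizing flow with an invariant base density and an equivariant transformation produces an invariant density \citep{kohler}. For this to be a sound way of modelling symmetric data, every invariant target should be reachable. The main existence result of \citet[Theorem 2]{bose} establishes this for compact groups acting on closed connected oriented manifolds. It is the equivariant form of a theorem of \citet{moser}.

Their proof, the simplest earlier one known to us, runs as follows. Given invariant volume forms $\mu$ and $\nu$ of equal mass, one finds a form $\eta$ with $d\eta=\nu-\mu$ and averages it over the group. One then converts $\eta$ into a time-dependent vector field and checks the resulting flow with Lie derivatives and Cartan's formula. The first step carries the global content of the theorem: it is the linearized problem, and it is where connectedness and equality of masses are used. That step is quoted. Its usual proof establishes a compactly supported Poincar\'e lemma by induction on the dimension and then glues the local primitives. Alternatively, one can solve a Poisson equation, which requires elliptic existence and regularity. Can one skip this step and simply write the flow down?

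\xhdr{Present work} We show that one can. Flow matching transports one distribution on $\R^n$ to another along the mean velocity of straight segments between independent samples \citep{liu,albergo,lipman}. To turn this into an existence proof on a manifold, we need paths whose mean velocity is smooth at all points and times. Minimizing geodesics are awkward for this purpose, since they are not smooth in their endpoints at the cut locus. We use the fact that any two points lie in a common chart, and draw the segment in a chart chosen at random with smooth probabilities. Smoothness can then be read off a formula. Our contributions are the following:
\begin{itemize}
\item We prove the existence theorem in full from one integral identity, which replaces both the cohomological step and the computation with differential forms.
\item We give an explicit equivariant velocity field that is valid without any assumption on orientation.
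\end{itemize}
The separate result of \citet{bose} on residual flows is not treated here.

\section{Background and Preliminaries}

\subsection{Equivariance and Invariant Densities}

Throughout, $\M$ is a compact connected smooth $n$-manifold without boundary. A \emph{chart} is an open subset of $\M$ together with a diffeomorphism onto all of $\R^n$. Every point has arbitrarily small charts around it, since an open ball is diffeomorphic to $\R^n$.

A compact group $G$ acts smoothly on $\M$. All we need from this assumption is that each $g\in G$ acts by a diffeomorphism, and that $gx$ and all its derivatives in $x$ are jointly continuous in $(g,x)$.

\begin{definition}
A \emph{density} on $\M$ is a measure that, in every chart, is Lebesgue measure times a smooth positive function. It is \emph{invariant} if every $g\in G$ preserves it. A map $\phi:\M\to\M$ is \emph{equivariant} if it commutes with every $g\in G$.
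\end{definition}

For a diffeomorphism $\phi$ and densities $\mu,\nu$, the equation $\phi^*\mu=\nu$ says that $\int f\circ\phi^{-1}\,d\mu=\int f\,d\nu$ for all smooth $f$. We write $vf$ for the derivative of a function $f$ along a vector field $v$. The pushforward $g_*v$ is characterized by
\begin{equation}\label{eq:push}
v(f\circ g)=\big((g_*v)f\big)\circ g .
\end{equation}

\subsection{Standard Tools}

Beyond multivariable calculus we use three facts; see \citet{lee} for the first and third. The earlier proof also relies on all three, the first through the cohomology theorem.

\xhdr{Partitions of unity} For a finite open cover $(V_i)$ of a compact manifold there are smooth functions $\chi_i\ge0$, compactly supported in $V_i$, with $\sum_i\chi_i=1$.

\xhdr{Haar measure} A compact group has a left-invariant probability measure $dg$.

\xhdr{Flows} Let $v_t$ be a vector field on $\M$, smooth in $(t,x)\in[0,1]\times\M$. The equation $\partial_t\phi_t(x)=v_t(\phi_t(x))$ with $\phi_0(x)=x$ has a unique solution on $[0,1]$ for each $x$. Each $\phi_t$ is a diffeomorphism, and both $\phi_t(x)$ and $\phi_t^{-1}(x)$ are smooth in $(t,x)$.

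\section{Existence of Equivariant Diffeomorphisms}

We state the result for densities, since the proof never looks at an orientation. The second paragraph of the statement is Theorem 2 of \citet{bose}.

\begin{mdframed}[style=shade]
\begin{theorem}\label{thm:main}
Suppose a compact group $G$ acts smoothly on a compact connected manifold $\M$ without boundary. For any invariant densities $\mu,\nu$ of equal total mass, there is a smooth family $(\phi_t)_{t\in[0,1]}$ of equivariant diffeomorphisms with $\phi_0=\mathrm{id}$ and $\phi_1^*\mu=\nu$.

The same conclusion holds if $\M$ is oriented and $\mu,\nu$ are invariant, positively oriented volume forms with equal integrals.
\end{theorem}
\end{mdframed}

\begin{proof}[Proof sketch]
We describe the idea here and give every detail in \S\ref{app:proof}. Normalize the masses to one and draw $x\sim\nu$ and $y\sim\mu$ independently. Use a partition of unity on $\M\times\M$ to select a chart containing both, and move from $x$ to $y$ at constant speed in that chart. At time $t$ the velocity is $w=y-x$ and the position is $z=x+tw$.

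The map $(x,y)\mapsto(z,w)$ is linear with determinant one for every $t$, so position and velocity have a smooth joint distribution. Integrating $1$ and $w$ against it gives a smooth mass density $\rho_t$ and a smooth flux $j_t$. The function $\rho_t$ is positive at every $z$, because both samples may fall near $z$. After averaging $\rho_t$ and $j_t$ over $G$, we let $\phi_t$ be the flow of the mean velocity $j_t/\rho_t$. A function that is constant along this flow is constant in expectation along the random paths, which gives $\phi_1^*\mu=\nu$.
\end{proof}

Table~\ref{tab:compare} compares the ingredients of the two proofs. If the theorems in its middle column are granted, the earlier proof takes about as much space as ours. The saving is that those theorems and their proofs are no longer needed. In our argument connectedness puts two points in one chart, equality of masses makes $\nu\otimes\mu$ a coupling, and positivity lets us divide by $\rho_t$.

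\begin{table}[ht]
\centering\small
\caption{Ingredients beyond partitions of unity, Haar measure and flows, which both proofs use.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.19\linewidth}p{0.38\linewidth}p{0.31\linewidth}}
\toprule
Task & Averaged Moser argument & This paper\\
\midrule
Local construction & Compactly supported Poincar\'e lemma & Fundamental theorem of calculus and a linear substitution\\[3pt]
Local to global & Gluing primitives to obtain $H^n_{\mathrm{dR}}(\M)\cong\R$ & Two points share a chart (Lemma~\ref{lem:chart})\\[3pt]
Checking $\phi_1^*\mu=\nu$ & Derivative of a time-dependent pullback and Cartan's formula & Chain rule for a scalar function\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
A group that preserves a volume form preserves orientation. The statement for forms therefore excludes a reflection of the sphere, whereas the statement for densities includes it.
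\end{remark}

\section{Related Work}

Transporting one volume form to another by a time-dependent vector field is due to \citet{moser}, and the route through a Poisson equation appears in \citet{dacorogna}. \citet{bruveris}, following \citet{banyaga}, write out the inductive construction of the primitive and treat corners and non-orientable manifolds, without a group action. Their atlas is obtained by dragging charts with diffeomorphisms. Our Lemma~\ref{lem:chart} is a standard fact proved by the same device, which also underlies the homogeneity lemma of \citet{milnor}. We retain the Haar averaging used by \citet{bose}, and the principle that equivariant fields have equivariant flows \citep{kohler,katsman}.

The idea that the mean velocity of a random path reproduces its marginals is taken from flow matching \citep{liu,albergo,lipman}. The closest version is that of \citet{liu}, who allow arbitrary differentiable paths under the assumption that the resulting differential equation is uniquely solvable. Testing against functions carried by the flow is the classical duality argument for the continuity equation \citep[Chapter 8]{ags}. On manifolds, \citet{chen} use geodesics and paths defined by premetrics, and \citet{cai} discuss the failure of smoothness at the cut locus. For orthogonal actions, \citet{piening} obtain equivariant flow matching fields by symmetrizing the coupling.

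Finally, averaging the fundamental theorem of calculus over segments is the mechanism behind the solution of the divergence equation by \citet{bogovskii}; see \citet{isett} for general families of curves. The time integral of our local flux is a formula of this type. What we add to these ideas is the smooth random choice of a chart through both endpoints. It makes the mean velocity smooth on every closed connected manifold, so that flow matching becomes a complete proof of Theorem~\ref{thm:main}. We are not aware of an earlier proof along these lines.

\section{Conclusion}

We gave a direct proof that two invariant densities of equal mass on a closed connected manifold differ by an equivariant diffeomorphism. The map is the flow of the group-averaged mean velocity of straight segments, and no cohomology or differential forms are needed to construct or verify it. Compactness of $\M$ provides finitely many charts and keeps trajectories from escaping. Using the construction on non-compact spaces would require control of the velocity at infinity, which we have not attempted.

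\begin{thebibliography}{99}\small
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023. arXiv:2209.15571.
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem[Banyaga(1974)]{banyaga} A.~Banyaga. Formes-volume sur les vari\'et\'es \`a bord. \emph{Enseign. Math.}, 20:127--131, 1974.
\bibitem[Bogovskii(1979)]{bogovskii} M.~E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \emph{Dokl. Akad. Nauk SSSR}, 248:1037--1040, 1979.
\bibitem[Bose et~al.(2021)]{bose} A.~J. Bose, M.~Brubaker and I.~Kobyzev. Equivariant finite normalizing flows. arXiv:2110.08649, 2021.
\bibitem[Bruveris et~al.(2018)]{bruveris} M.~Bruveris, P.~W. Michor, A.~Parusi\'nski and A.~Rainer. Moser's theorem on manifolds with corners. \emph{Proc. Amer. Math. Soc.}, 146:4889--4897, 2018.
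\bibitem[Cai et~al.(2026)]{cai} W.~Cai, Z.~Zhao and N.~Liu. Straight flows on curved spaces: optimal couplings and spectral chords for Riemannian flow matching. arXiv:2612.10304, 2026.
\bibitem[Chen and Lipman(2024)]{chen} R.~T.~Q. Chen and Y.~Lipman. Flow matching on general geometries. \emph{ICLR}, 2024. arXiv:2302.03660.
\bibitem[Dacorogna and Moser(1990)]{dacorogna} B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.
\bibitem[Isett et~al.(2025)]{isett} P.~Isett, Y.~Mao, S.-J. Oh and Z.~Tao. Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I: General theory. arXiv:2509.04617, 2025.
\bibitem[Katsman et~al.(2021)]{katsman} I.~Katsman, A.~Lou, D.~Lim, Q.~Jiang, S.-N. Lim and C.~De~Sa. Equivariant manifold flows. \emph{NeurIPS}, 2021. arXiv:2107.08596.
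\bibitem[K\"ohler et~al.(2020)]{kohler} J.~K\"ohler, L.~Klein and F.~No\'e. Equivariant flows: exact likelihood generative learning for symmetric densities. \emph{ICML}, 2020. arXiv:2006.02425.
\bibitem[Lee(2013)]{lee} J.~M. Lee. \emph{Introduction to Smooth Manifolds}. 2nd ed., Springer, 2013.
\bibitem[Lipman et~al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu et~al.(2023)]{liu} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023. arXiv:2209.03003.
\bibitem[Milnor(1965)]{milnor} J.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem[Moser(1965)]{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.
\bibitem[Piening and Wald(2026)]{piening} M.~Piening and C.~Wald. Alignment matters inside and out in equivariant graph flow matching. arXiv:2608.26961, 2026.
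\end{thebibliography}

\appendix
\section{Construction of the equivariant map}\label{app:proof}

\subsection{Charts through two points}

\begin{lemma}\label{lem:chart}
Any two points of $\M$ lie in a common chart.
\end{lemma}

\begin{proof}
Fix $x$. The union $W$ of all charts containing $x$ is open and nonempty, so by connectedness it suffices to show that $W$ is closed. Let $y\ne x$ lie in its closure. Choose a chart $B$ containing $y$ but not $x$, a point $y'\in B\cap W$, and a chart $U$ containing $x$ and $y'$. In the coordinates of $B$, multiply the constant vector field $y-y'$ by a compactly supported smooth function equal to $1$ on the segment $[y',y]$, and extend by zero. The time-one flow $h$ fixes $x$ and sends $y'$ to $y$. Thus $h(U)$ is a chart containing $x$ and $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Scale the densities $\mu$ and $\nu$ by the same constant so that both have mass one.

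\xhdr{Step 1: segments} We construct a function $\rho_t>0$ and a vector field $j_t$ on $\M$, both smooth on $[0,1]\times\M$, such that every smooth function $(t,z)\mapsto u_t(z)$ satisfies
\begin{equation}\label{eq:key}
\int_\M u_1\,d\mu-\int_\M u_0\,d\nu
=\int_0^1\!\!\int_\M\big(\rho_t\,\partial_tu_t+j_tu_t\big)\,d\nu\,dt .
\end{equation}
By Lemma~\ref{lem:chart} and compactness, there are finitely many charts $U_i$ such that the sets $U_i\times U_i$ cover $\M\times\M$. Let $(\chi_i)$ be a partition of unity for this cover. The left side of \eqref{eq:key} equals
\[
\sum_i\iint\big(u_1(y)-u_0(x)\big)\,\chi_i(x,y)\,d\nu(x)\,d\mu(y).
\]
Identify $U_i$ with $\R^n$, and write $\chi_i\,d\nu\,d\mu=p_i(x,y)\,dx\,dy$ and $d\nu=q_i(z)\,dz$. Here $p_i\ge0$ is smooth with compact support and $q_i>0$ is smooth. Apply the fundamental theorem of calculus to $t\mapsto u_t(x+t(y-x))$, and substitute $w=y-x$, $z=x+tw$, which has Jacobian one. The $i$-th term becomes
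\[
\int_0^1\!\!\iint\big(\partial_tu_t(z)+w\cdot\nabla u_t(z)\big)\,
p_i\big(z-tw,\,z+(1-t)w\big)\,dw\,dz\,dt .
\]
This is the right side of \eqref{eq:key} for the pair
\begin{equation}\label{eq:formula}
\big(\rho^i_t(z),\,j^i_t(z)\big)
=\frac1{q_i(z)}\int_{\R^n}(1,\,w)\;p_i\big(z-tw,\,z+(1-t)w\big)\,dw .
\end{equation}
Take a closed ball $K$ with $\operatorname{supp}p_i\subset K\times K$. By convexity, the integrand vanishes unless $z\in K$ and $|w|\le\operatorname{diam}K$. So the pair is smooth in $(t,z)$ and extends smoothly by zero to $\M$. The sums $\rho_t=\sum_i\rho^i_t$ and $j_t=\sum_ij^i_t$ satisfy \eqref{eq:key}. Each $\rho_t^i$ is nonnegative. Given $z$, some $i$ has $\chi_i(z,z)>0$, and then the integrand defining $\rho^i_t(z)$ is positive near $w=0$. Hence $\rho_t(z)>0$.

\xhdr{Step 2: averaging} Apply \eqref{eq:key} to $u_t\circ g$, where $g\in G$. By \eqref{eq:push} and the invariance of $\mu$ and $\nu$, the result is \eqref{eq:key} for $u_t$ and the pair $(\rho_t\circ g^{-1},\,g_*j_t)$. Integrating over $G$ shows that \eqref{eq:key} also holds for
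\[
\bar\rho_t=\int_G\rho_t\circ g^{-1}\,dg>0,
\qquad
\bar\jmath_t=\int_G g_*j_t\,dg .
\]
Both are smooth, by differentiation under the integral over the compact group. Both are $G$-invariant, by left invariance of $dg$. Thus $v_t=\bar\jmath_t/\bar\rho_t$ is a smooth vector field with $g_*v_t=v_t$.

\xhdr{Step 3: the flow} Let $\phi_t$ be the flow of $v_t$. The curves $g\phi_t(x)$ and $\phi_t(gx)$ solve the same initial value problem, so $\phi_t$ is equivariant. Given a smooth function $f$ on $\M$, put $u_t=f\circ\phi_t^{-1}$. Differentiating $u_t(\phi_t(x))=f(x)$ in $t$ gives $\partial_tu_t+v_tu_t=0$, that is, $\bar\rho_t\,\partial_tu_t+\bar\jmath_tu_t=0$. Identity \eqref{eq:key} now reads
\[
\int_\M f\circ\phi_1^{-1}\,d\mu=\int_\M f\,d\nu .
\]
Since $f$ was arbitrary, $\phi_1^*\mu=\nu$.

\medskip
If $\mu$ and $\nu$ are positively oriented invariant volume forms, apply the above to the invariant densities they define. The map $\phi_1$ is isotopic to the identity, so it preserves orientation. Then $\phi_1^*\mu$ and $\nu$ are positively oriented forms defining the same density, and they are therefore equal.
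\end{proof}

\end{document}
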